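# A Sampling Theorem for Structure Learning of Continuous-Time Bayesian Networks from Snapshots with Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time Bayesian networks (CTBNs) are often observed only through noisy snapshots, between which each node may change many times. We determine which laws for the gaps between snapshots make the graph learnable. We consider networks of $N$ nodes with bounded in-degree, bounded local state-spaces and rates in a fixed positive interval. One trajectory is sampled with independent gaps of known law, and each node is read through its own unknown, well-conditioned noise channel. All such classes of networks are learnable if and only if the gaps are not confined to a lattice. Two incommensurate gaps suffice, however long they are. In that case $O(\gamma^{-2}\log N)$ snapshots reveal every edge of strength at least $\gamma$, with no false edges, and this order is optimal. The same holds on a lattice whose spacing is below a constant multiple of the fastest local time-scale. The rates and the noise channels can be recovered as well. No weak coupling, reversibility, stationarity or mixing is assumed. The algorithm runs in polynomial time. Its exponent and the constants depend on the model bounds and the gap law.

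## 1 Introduction

A time-course experiment in molecular biology measures many components at once, but only occasionally and with error. The error rates vary between components and are often uncalibrated. The experimenter wants to know which components regulate which, and must first decide when to measure.

Linzner and Koeppl [1] studied this reconstruction problem for CTBNs [2]. Like the earlier expectation–maximization method [3] and the later gradient-based method [4], their algorithm estimates the latent path and then scores graphs. It is made tractable by a weak-coupling expansion and comes without a recovery guarantee. Guarantees are known when all transitions are observed, both for log-linear CTBNs [5] and for Glauber-type dynamics [6, 7]. Snapshots raise a further difficulty, since distinct generators can agree on a regular time grid [8]. Random sampling [9, 10] and co-prime sampling [11] are classical remedies for such aliasing. These works do not give bounds that remain useful for a hidden chain with exponentially many states.

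We show that learnability is governed by the *span* $h$ of the gap law. This is the greatest common divisor of the possible gaps, taken to be zero if there is none. Suppose that in-degrees and local state-spaces are bounded, rates lie in $[a,b]$ with $a>0$, and the unknown noise channels are independent and well-conditioned.

- If $hb$ is below a constant, then $O(\gamma^{-2}\log N)$ snapshots recover the edges of strength at least $\gamma$ in polynomial time (Theorem 1). The threshold for $hb$ does not depend on $N$, on $\gamma$ or on the lengths of the gaps.
- Under the same condition, $O(\log N)$ snapshots determine all rates and noise channels to any fixed accuracy, up to the labels of the latent states (Theorem 2).
- If $h(b-a)\ge 2\pi$, some pairs of graphs cannot be distinguished by any amount of data. For every gap law, order $\gamma^{-2}\log N$ snapshots are necessary (Theorem 3).

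Our method does not estimate the latent path. It compares two long lags $\Delta$ and $\Delta+\delta$, both sums of available gaps, whose difference $\delta$ is short. A difference quotient would not be enough, because the signal that survives the lag $\Delta$ can be far smaller than the error of that quotient. We therefore undo the long lag first, by a stability estimate that is uniform in $N$, and only then expand in $\delta$.

Several ingredients are borrowed. Using past readings as instruments, and working in a basis of observable functions, come from spectral learning of hidden Markov models [12] and from measurement-error models [13]. Stabilizing an instrumental regression by a compactness constraint is due to Newey and Powell [14]. Iterative correction of a local generator is used in Hamiltonian and Lindbladian learning [15, 16], where the experimenter prepares states and chooses evolution times.

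## 2 Background

### 2.1 Continuous-time Bayesian networks

Let $V=\{1,\dots,N\}$ with $N\ge2$. Node $n$ takes values in a known set $\mathcal X_n=\{0,\dots,q_n-1\}$, where $2\le q_n\le q$. It jumps from $\alpha$ to $\beta\ne\alpha$ at rate $\mathcal R_n^u(\alpha,\beta)$, where $u$ is the state of its parents $\mathrm{pa}(n)\subseteq V\setminus\{n\}$. For known $k\ge1$ and $0<a<b$ we assume

$$|\mathrm{pa}(n)|\le k,\qquad a\le \mathcal R_n^u(\alpha,\beta)\le b. \tag{A1}$$

Cycles are allowed and out-degrees are unrestricted. The *strength* of an edge $j\to n$ is the largest change in a rate of $n$ caused by changing the state of $j$ alone.

The generator is $L=\sum_nL_n$, where

$$L_nf(x)=\sum_{\beta\neq x_n}\mathcal R_n^{x_{\mathrm{pa}(n)}}(x_n,\beta)\,[f(x^{n\to\beta})-f(x)],$$

and we put $P_t=e^{tL}$. We write $\|\cdot\|$ for the supremum norm and its operator norm. A *cylinder* on $S\subseteq V$ is the indicator of one configuration of the nodes in $S$.

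### 2.2 Observation model

The process $X$ starts in an arbitrary state at time $t^0=0$. We record times $t^1<\dots<t^m$ and readings $Y^1,\dots,Y^m$. The gaps $t^i-t^{i-1}$ are independent of each other and of $X$, with a known law $\nu$ on $(0,\infty)$.

Given the path and the times, the readings $Y^i_n\in\mathcal X_n$ are independent with laws $O_n(X_n(t^i),\cdot)$. The stochastic matrices $O_n$ are unknown. For a known $\sigma\in(0,1]$ we assume

$$\|O_n^{-1}\|\le1/\sigma. \tag{A2}$$

For a binary node with error probabilities $e_0,e_1$, this holds whenever $|1-e_0-e_1|\ge2\sigma$. The Gaussian readings of [1] take this form after thresholding. We put $O=\bigotimes_nO_n$, so that $Of(x)$ is the mean of $f(Y)$ in state $x$.

The support of $\nu$ generates an additive group, which is either $h\mathbb Z$ for some $h>0$ or dense in $\mathbb R$. We call $h$ the *span* of $\nu$. In the dense case we set $h=0$ and call $\nu$ *non-lattice*.

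### 2.3 Conventions

For a failure probability $p\le1/2$, let

$$\varepsilon=\sqrt{\ln(N/p)/m}.$$

In Section 3 and in the proofs of Theorems 1 and 2, we choose the unit of time so that $b=1$. The constants $C_1,C_2$ depend only on $k,q,\sigma$. The unnumbered positive constants $C,c$ may also depend on $a,b,\nu$, and may change from line to line. None depends on $N,m$ or $p$. In running times, interval probabilities and truncated moments of $\nu$ are treated as given.

## 3 Short-time dynamics from long gaps

### 3.1 The observable generator

We will estimate

$$\Lambda=O^{-1}LO=\sum_n\Lambda_n,\qquad \Lambda_n=O^{-1}L_nO.$$

Call an operator $A=\sum_nA_n$ *admissible* if each $A_n$ has the following three properties.

1. It acts only on the tensor factors in $\{n\}\cup\mathrm{pa}(n)$.
2. It annihilates functions that do not depend on coordinate $n$.
3. Its norm is at most $K=2q\sigma^{-(k+1)}$.

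Since $O$ is a tensor product, $\Lambda$ is admissible. We measure the error of an admissible estimate by

$$d(A)=\max\{\|(\Lambda-A)f\|:\ \|f\|\le1,\ f\text{ depends on at most }k+1\text{ nodes}\}.$$

### 3.2 Cluster norms

For a family $\mathcal S$ of nonempty subsets of $V$, define

$$|u|_{\lambda,\mathcal S}=\min\Big\{\sum_{S\in\mathcal S}e^{\lambda|S|}\|u_S\|:\ u=\sum_{S\in\mathcal S}u_S,\ u_S\text{ depends only on }S\Big\}.$$

The value is infinite if there is no such decomposition. An omitted $\lambda$ means $\lambda_0=\ln(16q/\sigma)$, and we omit $\mathcal S$ when it is clear. The operator $O$ increases none of these norms.

A family is *thin* if, for every $j$, it has at most $2^j$ members of size at most $j$. Let $\mathcal S(S_0)$ consist of $S_0$ and all sets reached from it by steps $S\mapsto S\cup\mathrm{pa}(n)$ with $n\in S$. One step from a single node gives the star cluster of [1].

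**Lemma 1.** *Let $f$ depend on a set $S_0$ with $1\le|S_0|\le k+1$, and let $\|f\|\le1$. The family $\mathcal S(S_0)$ is thin. There are $z_0,C_1>0$, depending only on $k,q,\sigma$, such that for every admissible $A$ and all complex $z,z'$ with $|z|,|z'|\le z_0$,*

$$|e^{zA}f|_{\mathcal S(S_0)}\le C_1,\qquad |e^{z\Lambda}(\Lambda-A)e^{z'A}f|_{\mathcal S(S_0)}\le C_1d(A).$$

The proof is in Appendix B.1.

### 3.3 Moments at two lags

Let $\delta>0$ belong to the group generated by the support of $\nu$. Then there is $\Delta>0$ such that $\Delta$ and $\Delta+\delta$ are sums of $r_1\ge1$ and $r_2\ge1$ support points, respectively. Fix these two sums and a width $0<w\le\delta/4$.

Divide the record into consecutive blocks of $2+\max(r_1,r_2)$ snapshots. Within a block, write them as $Y^{(0)},Y^{(1)},\dots$. For $i=1,2$, let $E_i$ be the event that each of the first $r_i$ gaps after $Y^{(0)}$ lies within $w/r_i$ of its prescribed support point. This event has positive probability. Conditionally on it, the total lag is $\Delta+s_i$ for a random offset $s_i$, where

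$$|s_1|\le w,\qquad|s_2-\delta|\le w.$$

Fix an integer $D$, and call a cylinder on at most $D$ nodes an *instrument*. For an instrument $G$, let $\hat M_i(G,u)$ be the average over the blocks of

$$\frac{\mathbf 1_{E_i}}{\Pr(E_i)}\,G(Y^{(0)})\,u(Y^{(r_i)}).$$

A distribution $\mu$ is *$p_0$-spread* if every configuration of any $j$ nodes has probability at least $p_0^j$. Given $\mu$, put

$$\langle G,u\rangle=\mu(OG\cdot P_\Delta Ou),\qquad W_i^A=\mathbb E\,e^{s_iA},\qquad M_i(G,u)=\langle G,W_i^\Lambda u\rangle .$$

**Lemma 2.** *There are $p_0>0$, depending only on $q,a,\nu$, and a random $p_0$-spread distribution $\mu$ with the following property. With probability at least $1-p$,*

$$|\hat M_i(G,u)-M_i(G,u)|\le C\varepsilon\,|u|_{\mathcal S} \tag{1}$$

*simultaneously for $i=1,2$, all instruments $G$, all functions $u$ and all families $\mathcal S$. Here $C$ also depends on $D$, $w$ and the two chosen sums.*

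The distribution $\mu$ need not be close to equilibrium. It is enough that the same $\mu$ appears at both lags. See Appendix B.2.

### 3.4 Undoing the long lag

The next lemma says that a function with a thin cluster expansion remains visible through the noise and across any fixed lag.

**Lemma 3.** *For all $\kappa,\Delta,p_0>0$ there are an integer $D$ and $c_*>0$, depending only on these numbers and on $k,q,\sigma$, such that the following holds. Let $\mu$ be $p_0$-spread, and let $\mathcal S$ be a union of two thin families. If $|\rho|_{\mathcal S}\le1$ and $\|\rho\|\ge\kappa$, then*

$$|\langle G,\rho\rangle|>c_*$$

*for some cylinder $G$ on at most $D$ nodes.*

The proof is in Appendix B.3.

## 4 Structure learning from snapshots

### 4.1 Recovery of the graph

Let $A$ be an admissible estimate, and let $f$ be as in Lemma 1. Put $\bar\delta=\mathbb E s_2-\mathbb E s_1\ge\delta/2$ and define the residual

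$$\rho_f=(W_2^\Lambda W_1^A-W_1^\Lambda W_2^A)f/\bar\delta. \tag{2}$$

For small $\delta$ it is close to $(\Lambda-A)f$. Its moments can be estimated, since

$$\langle G,\rho_f\rangle=\big[M_2(G,W_1^Af)-M_1(G,W_2^Af)\big]/\bar\delta. \tag{3}$$

Lemma 3 lets us recover $\rho_f$ up to a small fraction of $d(A)$. We use this to halve $d(A)$, and repeat until we reach the statistical error.

**Theorem 1.** *There is $h_0=h_0(k,q,\sigma)>0$ with the following property. Let $\nu$ be a gap law whose span satisfies $hb\le h_0$; in particular, $\nu$ may be any non-lattice law. Then there are a constant $C$ and an algorithm running in time $(Nm)^C$ that give the following guarantee for every model satisfying (A1) and (A2) and every initial state. With probability at least $1-p$, the output contains no false edge and contains every edge of strength at least*

$$C\sqrt{\ln(N/p)/m}.$$

*In particular, if all edges have strength at least $\gamma$, then $O(\gamma^{-2}\ln(N/p))$ snapshots give the directed graph exactly.*

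The algorithm is given in Appendix A and analysed in Appendix B.4.

### 4.2 Parameter estimation

The graph is found without identifying the noise. To identify it, we use three snapshots and continue the last lag analytically to zero. This imitates two independent readings of the same latent state.

**Theorem 2.** *Under the hypotheses of Theorem 1, one can compute in time $(Nm)^C$ estimates of all rates and all matrices $O_n$ with the following guarantee. With probability at least $1-p$, after a relabelling of the latent states of each node, every rate in every configuration and every entry of every $O_n$ has error at most $C\varepsilon^{c}$. If the $O_n$ are known, the rates can be estimated with error at most $C\varepsilon$.*

The proof is in Appendix B.5.

## 5 Results and discussion

Neither the condition on the span nor the order of the sample size in Theorem 1 is an artifact of the method.

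**Theorem 3.** *Both statements below hold already for binary nodes, in-degree at most one and noiseless readings.*

*(i) Suppose that $h(b-a)\ge2\pi$. There are two networks satisfying (A1) whose data have the same law for every $m$. One has no edges, and the other has two edges of strength $2\pi/h$.*

*(ii) Let $\nu$ be arbitrary and let $0<\gamma\le b-a$. Suppose an estimator recovers the graph with probability at least $1/2$ for every network satisfying (A1) that has one edge, of strength $\gamma$. Then*

$$m\ge(a+b)^2\gamma^{-2}\left[\tfrac12\ln(N-1)-\ln2\right].$$

The proof is in Appendix B.6. Together with Theorem 1, it gives the characterization stated in the abstract.

**Corollary.** *For a gap law $\nu$, the following are equivalent.*

1. *The law $\nu$ is non-lattice.*
2. *For all $N,k,q,a,b,\sigma,\gamma$, some finite number of snapshots allows exact graph recovery with probability at least $2/3$, over all models satisfying (A1) and (A2) whose edges have strength at least $\gamma$.*
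3. *For all fixed $k,q,a,b,\sigma$, such recovery is possible in polynomial time from $O(\gamma^{-2}\log N)$ snapshots.*

*Proof.* Theorem 1 shows that 1 implies 3, and 3 implies 2. If $h>0$, Theorem 3(i) with $b-a=\gamma=2\pi/h$ contradicts 2. ∎

The results also apply to clocks of finite resolution. Suppose that one tick is shorter than $h_0/b$ and that $j$ ticks exceed $2\pi/(b-a)$. Always waiting $j$ ticks cannot distinguish a certain feedback loop from two independent nodes. Waiting $j$ or $j+1$ ticks, according to a coin toss, makes the whole class learnable.

The constant $C$, which includes the exponent of the running time, can be very large when $\Delta$ is large. We make no claim about practical performance. We also do not determine the best exponent in Theorem 2, or the exact threshold between $h_0/b$ and $2\pi/(b-a)$ for a given class.

## 6 Conclusion

For CTBNs satisfying (A1) and (A2) and sampled with independent gaps of known law, long gaps and uncalibrated noise affect the sample size for graph recovery only through a constant factor. The only gap laws that can make recovery impossible are those confined to a coarse lattice. It remains open whether, for every non-lattice law, the exponent of the running time can be made independent of the law. It is also open whether deterministic irregular schedules suffice when the noise is unknown.

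# Supplementary Material

## A Algorithm

### A.1 Choice of constants

The order of these choices matters, because $h_0$ is fixed before $\nu$ is used.

1. Take $z_0,C_1$ from Lemma 1 and $C_2$ from (10) below. Set
$$\xi=\frac1{2C_2},\qquad \kappa=\min\Big\{\frac{\xi}{4C_1},\frac{e^{-\lambda_0}}2\Big\},\qquad h_0=z_0\min\Big\{\frac14,\frac{\xi}{8C_1}\Big\}.$$
2. Since $h\le h_0$, the group generated by the support of $\nu$ contains some $\delta\in(0,h_0]$. Choose $\Delta$ as in Section 3.3.
3. Take $p_0$ from Lemma 2 and then $D,c_*$ from Lemma 3. With $B=2qe^k$, set $w=\min\{\delta/4,\ c_*/(4B)\}$. Choose an integer $j_0\ge k+1$ with $e^{-j_0}\le c_*/2$.
4. Choose $C_*$ large enough for Step 2 of Appendix B.4.

### A.2 Residual iteration

Start with $A=0$, $\eta=(k+1)K$ and the empty graph. While $\eta\ge C_*\varepsilon$, perform the following round.

1. **Moments.** For each cylinder $f$ on between $1$ and $k+1$ nodes, and each instrument $G$, compute the right side of (3) with $\hat M_i$ in place of $M_i$. Truncate the Taylor series of $W_i^Af$ at supremum error $\varepsilon$. Call the result $y_{G,f}$.
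2. **Fit.** For each $f$, choose $\hat\rho_f$ to minimize $\max_G|\hat M_1(G,\hat\rho_f)-y_{G,f}|$. The minimum is over all thin families $\mathcal S'$ of sets of size at most $j_0$, and all functions with $|\hat\rho_f|_{\mathcal S'}\le C_1\eta$. Put $\ell_f=Af+\hat\rho_f$.
3. **Graph.** Let $\widehat{\mathrm{pa}}(n)$ contain $j\ne n$ if, for some cylinder $f$ on $\{n\}$, changing coordinate $j$ can change $\ell_f$ by more than $2\xi\eta$.
4. **Projection.** Choose $A^+=\sum_nA_n^+$ to minimize $\max_f\|A^+f-\ell_f\|$. Its terms must have the three properties of Section 3.1, with $\widehat{\mathrm{pa}}$ in place of $\mathrm{pa}$.
5. Replace $(A,\eta)$ by $(A^+,\eta/2)$.

Return the last graph and the last operator $A$.

## B Derivations

We may assume that $\varepsilon$ is below any fixed constant. Otherwise Theorems 1 and 2 hold for trivial estimators once $C$ is enlarged. For $T\subseteq V$, let $\Pi_Tu$ denote $u$ with all coordinates outside $T$ set to $0$.

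### B.1 Cluster estimates

We prove Lemma 1.

**Thinness.** Encode $S\in\mathcal S(S_0)$ as follows. Put the nodes of $S_0$ in a queue. For each node $n$ taken from the queue, record one bit saying whether $\mathrm{pa}(n)\subseteq S$. If so, append its undiscovered parents in a fixed order. This procedure visits exactly $S$. It gives a prefix-free code of length $|S|$, so at most $2^j$ members have size at most $j$.

**Exponentials.** In the rest of this proof all norms use $\mathcal S(S_0)$. If $u_S$ depends on $S$, then $Au_S=\sum_{n\in S}A_nu_S$, and the $n$th term depends on $S\cup\mathrm{pa}(n)$. Hence

$$|(1+zA)u_S|_\lambda\le e^{\lambda|S|}\big(1+|z|Ke^{k\lambda}|S|\big)\|u_S\|.$$

It follows that $|(1+zA)u|_\lambda\le|u|_{\lambda+|z|Ke^{k\lambda}}$. Apply this $J$ times with $z/J$ in place of $z$, and let $J\to\infty$. We obtain

$$|e^{zA}u|_\lambda\le|u|_{\lambda+1}\qquad\text{whenever }|z|Ke^{k(\lambda+1)}\le1. \tag{4}$$

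**Differences.** Put $Z=\Lambda-A$. For $T\subseteq V$, restrict $\Pi_TZ$ to functions of $T$, and tensor it with the identity on the other coordinates. Call the result $Z^T$. Tensoring with an identity preserves our operator norm, so $\|Z^T\|\le d(A)$ when $|T|\le k+1$. Define

$$Z_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}Z^{T'},\qquad\text{so that}\qquad Z^U=\sum_{T\subseteq U}Z_T.$$

The contribution of $\Lambda_n-A_n$ to $Z^T$ depends on $T$ only through $T\cap(\{n\}\cup\mathrm{pa}(n))$. Its contribution to $Z_T$ therefore vanishes unless $T\subseteq\{n\}\cup\mathrm{pa}(n)$. Thus $Z_T=0$ for $|T|>k+1$, and $\|Z_T\|\le2^{k+1}d(A)$ otherwise.

Given $S\in\mathcal S(S_0)$, let $U$ consist of $S$ and all parents of its nodes. Then $U\in\mathcal S(S_0)$ and $|U|\le(k+1)|S|$. Both $u_S$ and $Zu_S$ depend only on $U$, so $Zu_S=Z^Uu_S$. Consequently

$$\|Zu_S\|\le2^{k+1}(|U|+1)^{k+1}d(A)\|u_S\|\le C'_ke^{|S|}d(A)\|u_S\|,$$

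where $C'_k$ depends only on $k$. Summing over $S$ gives

$$|Zu|_\lambda\le C'_k\,d(A)\,|u|_{(k+1)\lambda+1}. \tag{5}$$

Set $\lambda_1=(k+1)(\lambda_0+1)+1$ and $z_0=1/(Ke^{k(\lambda_1+1)})$. Applying (4), then (5), then (4) again yields

$$|e^{z\Lambda}Ze^{z'A}f|_{\lambda_0}\le C'_k\,d(A)\,|f|_{\lambda_1+1}\le C'_ke^{(k+1)(\lambda_1+1)}d(A).$$

The bound on $e^{zA}f$ follows directly from (4). ∎

### B.2 Concentration of the moments

We prove Lemma 2, using the standard graphical construction [17]. Each node has an independent Poisson clock of rate $q$. At a ring, node $n$ draws $\beta$ uniformly from $\{0,\dots,q-1\}$ and a uniform mark in $[0,1]$. It jumps to $\beta$ if $\beta\in\mathcal X_n\setminus\{x_n\}$ and the mark is at most the corresponding rate.

If the last ring of $n$ before time $t$ proposed $\beta\in\mathcal X_n$ with a mark at most $a$, then $X_n(t)=\beta$. These events are independent across nodes, and each has probability $(1-e^{-qt})a/q$. Let $t_1>0$ be a median of $\nu$. From any state, the law after one random gap is therefore $p_0$-spread, with

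$$p_0=(1-e^{-qt_1})a/(2q).$$

For each block, take the law of the latent state at its first snapshot, conditional on the entire history through the preceding block. Let $\mu$ be the average of these laws. It is $p_0$-spread.

The gaps are independent of the path, and $P_{\Delta+s}O=P_\Delta Oe^{s\Lambda}$. Hence the conditional means of the block statistics average to $M_i(G,u)$.

Let $u$ be a cylinder on $j$ nodes. The block statistics are then bounded by $1/\Pr(E_i)$, and there are at most $(qN+1)^{D+j}$ pairs $(G,u)$. Apply Azuma's inequality and take a union bound over these pairs and over $j$. With probability at least $1-p$, all deviations are at most $C\varepsilon\sqrt{j+1}$.

A function $u_S$ is a combination of at most $q^{|S|}$ cylinders, with coefficients bounded by $\|u_S\|$. Since $q^j\sqrt{j+1}\le e^{\lambda_0j}$, linearity gives (1). In particular, (1) applies to functions chosen from the data. ∎

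### B.3 Stability across a long lag

We first record an analyticity bound. Since $\|L_n\|\le2q$, expanding $L^j$ on a function of $S$ gives

$$\|L^jv_S\|\le(2q)^j(|S|+kj)^j\|v_S\|\le B^jj!\,e^{|S|}\|v_S\|.$$

Thus, for every family $\mathcal S$,

$$\|L^jv\|\le B^jj!\,|v|_{\mathcal S}. \tag{6}$$

Because $P_t$ is a contraction for $t\ge0$, the same bound holds for all derivatives of $t\mapsto P_tv(x)$ on $[0,\infty)$. By Taylor expansion, this entire function is bounded by $2|v|_{\mathcal S}$ on

$$\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,\infty))<1/(2B)\}.$$

We now prove Lemma 3. Choose a decomposition attaining $|\rho|_{\mathcal S}$, and let $\rho^{(j)}$ be its part on sets of size at most $j$. There are at most $2^{j+1}$ such sets, and $\|\rho-\rho^{(j)}\|\le e^{-\lambda_0j}$. Put $v=O\rho$ and $v^{(j)}=O\rho^{(j)}$.

**Step 1: the noise does not erase $\rho$.** Write $v^{(j)}=\sum_Tv_T$, where

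$$v_T=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\Pi_{T'}v^{(j)}.$$

A term vanishes unless $T$ lies inside one of the retained sets. There are therefore at most $2^{2j+1}$ nonzero terms, and each satisfies $\|O^{-1}v_T\|\le(2/\sigma)^j\|v^{(j)}\|$. It follows that

$$\|\rho\|\le2(8/\sigma)^j\big(\|v\|+e^{-\lambda_0j}\big)+e^{-\lambda_0j}\le2(8/\sigma)^j\|v\|+3\cdot2^{-j}.$$

Choose $j$ with $3\cdot2^{-j}\le\kappa/2$. Then $\|v\|\ge c_1$, where $c_1>0$ depends only on $\kappa$ and $\sigma$.

**Step 2: the lag does not erase $v$.** There is $c_2>0$ such that every holomorphic $F$ on $\Omega$ with $|F|\le2$ and $|F(0)|\ge c_1$ satisfies $\sup_{t\ge\Delta}|F(t)|\ge c_2$. Otherwise Montel's theorem would give a limit that vanishes on $[\Delta,\infty)$ but not at $0$.

Apply this to $F(t)=P_tv(x)$, where $x$ maximizes $|v(x)|$. For $t\ge\Delta$ we have $|F(t)|\le\|P_\Delta v\|$. Hence $\|P_\Delta v\|\ge c_2$.

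**Step 3: few nodes nearly determine $P_\Delta v$.** Choose a new $j$ with $e^{-j}\le c_2/8$. The function $v^{(j)}$ has supremum norm at most $1$ and depends on a set $S$ of at most $j2^{j+1}$ nodes. Let $U$ consist of $S$ and its ancestors within $R$ generations.

Couple two copies of the process by the graphical construction, starting from states that agree on $U$. At a node where the copies initially agree, the first disagreement occurs at a ring when some parent already disagrees. A disagreement in $S$ at time $\Delta$ therefore requires $R+1$ successive rings along a directed path ending in $S$. Its probability is at most

$$|S|\,k^R(q\Delta)^{R+1}/(R+1)!.$$

Choose $R$ so that this is at most $c_2/8$. Then $|U|\le D$ for a constant $D$. Changing coordinates outside $U$ changes $P_\Delta v$ by at most $2e^{-j}+2c_2/8\le c_2/2$.

**Step 4: choice of the instrument.** By Steps 2 and 3, there is a cylinder $\chi$ on $U$ on whose support $P_\Delta v$ has constant sign and absolute value at least $c_2/2$. Thus

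$$|\mu(\chi\cdot P_\Delta v)|\ge p_0^Dc_2/2.$$

The function $O^{-1}\chi$ is a combination of at most $q^D$ cylinders on $U$, with coefficients bounded by $\sigma^{-D}$. One of them, $G$, satisfies $|\langle G,\rho\rangle|\ge(p_0\sigma/q)^Dc_2/2$. Take $c_*$ to be half of this number. ∎

### B.4 Analysis of the iteration

We prove Theorem 1 on the event (1). We show by induction that $A$ is admissible and $d(A)\le\eta$. This holds initially, since $d(0)\le(k+1)K$.

**Step 1: the residual.** Let $f$ be a cylinder on $S_0$, and put $H(z,z')=e^{z\Lambda}(\Lambda-A)e^{z'A}f$. Differentiating $e^{z\Lambda}e^{(s_1+s_2-z)A}f$ in $z$ gives

$$(e^{s_2\Lambda}e^{s_1A}-e^{s_1\Lambda}e^{s_2A})f=\int_{s_1}^{s_2}H(z,s_1+s_2-z)\,dz .$$

Take expectations over independent $s_1,s_2$ and divide by $\bar\delta$. Since $s_1<s_2$, this expresses $\rho_f$ as an average of values $H(z,z')$ with $|z|,|z'|\le2\delta$.

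Lemma 1 bounds $H$ by $C_1\eta$ for $|z|,|z'|\le z_0$. The Schwarz lemma, applied along complex lines through the origin, bounds $\|H(z,z')-H(0,0)\|$ by $2C_1\eta\max(|z|,|z'|)/z_0$. Therefore

$$|\rho_f|_{\mathcal S(S_0)}\le C_1\eta,\qquad\|\rho_f-(\Lambda-A)f\|\le4C_1\eta\delta/z_0\le\xi\eta/2. \tag{7}$$

**Step 2: the fit.** Lemma 1 and Cauchy's estimate give

$$|A^jf/j!|_{\mathcal S(S_0)}\le C_1z_0^{-j}. \tag{8}$$

Since $|s_i|\le z_0/2$, the series for $W_i^Af$ reaches error $\varepsilon$ after $O(\ln(1/\varepsilon))$ terms. Its partial sums have cluster norm at most $2C_1$. By (1) and (3),

$$|y_{G,f}-\langle G,\rho_f\rangle|\le C\varepsilon.$$

For $t\ge0$ we have $\|(P_t-P_\Delta)v\|\le|t-\Delta|\,\|Lv\|$. By (6) and the choice of $w$,

$$|M_1(G,u)-\langle G,u\rangle|\le Bw|u|_{\mathcal S}\le\tfrac14c_*|u|_{\mathcal S}. \tag{9}$$

Thus every function $u$ allowed in the fit satisfies

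$$|\hat M_1(G,u)-\langle G,u\rangle|\le\tfrac14c_*C_1\eta+C\varepsilon.$$

The truncation of $\rho_f$ to sets of size at most $j_0$ is allowed in the fit. It differs from $\rho_f$ by at most $C_1\eta e^{-j_0}\le c_*C_1\eta/2$ in supremum norm. Comparing the minimizer with this truncation gives

$$\max_G|\langle G,\hat\rho_f-\rho_f\rangle|\le c_*C_1\eta+C\varepsilon\le2c_*C_1\eta.$$

The last inequality holds for $\eta\ge C_*\varepsilon$ if $C_*$ is large enough.

The function $(\hat\rho_f-\rho_f)/(2C_1\eta)$ has norm at most $1$ over a union of two thin families. Lemma 3 therefore yields $\|\hat\rho_f-\rho_f\|\le2C_1\kappa\eta\le\xi\eta/2$. Together with (7), this gives

$$\|\ell_f-\Lambda f\|\le\xi\eta .$$

**Step 3: the graph.** Write $\operatorname{osc}_ju$ for the largest change in $u$ caused by changing coordinate $j$. If $f$ is a cylinder on $\{n\}$, then $\Lambda f$ depends only on $\{n\}\cup\mathrm{pa}(n)$. For any other $j$ we have $\operatorname{osc}_j\ell_f\le2\xi\eta$. Hence $\widehat{\mathrm{pa}}(n)\subseteq\mathrm{pa}(n)$.

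Suppose that a parent $j$ of $n$ is missed. Then $\operatorname{osc}_j\Lambda f\le4\xi\eta$ for all cylinders $f$ on $\{n\}$. Let $\chi=\mathbf 1\{x_n=\beta\}$. At states with $x_n\ne\beta$, the rate of jumping to $\beta$ is

$$L\chi=O\Lambda O^{-1}\chi.$$

The function $O^{-1}\chi$ is a combination of at most $q$ cylinders on $\{n\}$, with coefficients bounded by $1/\sigma$. The product Markov operator $O$ does not increase $\operatorname{osc}_j$. So the missed edge has strength at most $4q\xi\eta/\sigma$.

**Step 4: the projection.** In the rates of each node, fix its missed parents at state $0$. This gives a CTBN with generator $L^\circ$, whose rates differ from the true rates by at most $4kq\xi\eta/\sigma$. The operator $A^\circ=O^{-1}L^\circ O$ is allowed in the projection, and

$$d(A^\circ)\le(k+1)K\cdot4kq\xi\eta/\sigma.$$

By minimality, $\|A^+f-\Lambda f\|\le d(A^\circ)+2\xi\eta$ for every cylinder $f$ used in the algorithm. Expanding a general function of at most $k+1$ nodes in cylinders gives

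$$d(A^+)\le C_2\xi\eta=\eta/2,\qquad C_2=q^{k+1}\big(2+4k(k+1)qK/\sigma\big). \tag{10}$$

The operator $A^+$ is admissible because $\widehat{\mathrm{pa}}(n)\subseteq\mathrm{pa}(n)$. This completes the induction.

The last round has $\eta<2C_*\varepsilon$. Step 3 then gives the claimed graph guarantee, and the final operator satisfies $d(A)\le C\varepsilon$.

**Running time.** There are $O(\ln(1/\varepsilon))$ rounds. The function $A^jf$ is stored on clusters of size at most $k+1+kj$ in the current estimated graph. By the counting argument of B.1, there are at most $2^{k+1+kj}$ of them. The truncated series therefore have size polynomial in $1/\varepsilon$.

The numbers of cylinders $f$, instruments $G$ and families $\mathcal S'$ are polynomial in $N$. For a fixed family, the fit is a linear program. The projection is also a linear program of polynomial size, since each $A^+f-\ell_f$ involves a bounded number of known coordinates. The total time is $(Nm)^C$. ∎

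### B.5 Noise channels and rates

We prove Theorem 2. Let $A$ be the final estimate, so that $d(A)\le C\varepsilon$. If $O$ is known, then $OAO^{-1}\chi$ estimates $L\chi$ within $C\varepsilon$ for every single-node cylinder $\chi$. This proves the last assertion.

For unknown $O$, fix a node $n$. For functions $g,f$ of that node, define

$$g\star f=O_n^{-1}(O_ng\cdot O_nf).$$

We estimate this product for cylinders $g,f$, and then recover $O_n$ from it.

**Step 1: continuation to lag zero.** Fix a conformal map from the unit disc onto $\Omega$ that maps real points to real points. For $t\in[0,t_1]$, compose it with a real disc automorphism to obtain a map $\psi$ with $\psi(0)=t$. Let $z_t=\psi^{-1}(0)$. Uniformly in $t$, we have $|z_t|\le\theta<1$, and $|\psi(z)-t|\le C$ for $|z|=1/2$.

Let $F$ be bounded and holomorphic on $\Omega$. Truncate the Taylor series of $F\circ\psi$ after $J$ terms and evaluate it at $z_t$. This gives

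$$\Big|F(0)-\sum_{j<J}a_j\frac{F^{(j)}(t)}{j!}\Big|\le\frac{\theta^J}{1-\theta}\sup_\Omega|F|,\qquad a_j=\sum_{i<J}z_t^i\,[z^i](\psi-t)^j,$$

where $[z^i]$ denotes the $i$th Taylor coefficient. Cauchy's estimate gives $|a_j|\le C^J$. Set

$$u=\sum_{j<J}a_jA^jf/j!.$$

By (8), $|u|\le C^J$. Next, $e^{z\Lambda}f-e^{zA}f=\int_0^zH(z',z-z')\,dz'$. Lemma 1 and Cauchy's estimate therefore give $\|(\Lambda^j-A^j)f\|/j!\le C\varepsilon z_0^{-j}$.

Apply the continuation formula to $F(z)=P_zOf(x)$, whose $j$th derivative at $t$ is $P_tO\Lambda^jf(x)$. We obtain

$$\|P_tOu-Of\|\le C\theta^J+C^J\varepsilon. \tag{11}$$

**Step 2: three snapshots.** Some interval $I\subseteq(0,t_1]$ of length at most $\sqrt\varepsilon$ has $\nu(I)\ge c\sqrt\varepsilon$. Take $t\in I$ in Step 1. Let $E_3$ be the event that $E_1$ occurs and the next gap lies in $I$. Let $\hat M_3$ be the block average of

$$\frac{\mathbf 1_{E_3}}{\Pr(E_3)}\,G(Y^{(0)})\,g(Y^{(r_1)})\,u(Y^{(r_1+1)}).$$

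Put $Q=\mathbb E P_{\Delta+s_1}$, and let $Q_I$ be the average of $P_\tau$ under $\nu$ conditioned on $I$. The proof of Lemma 2, with the same $\mu$, gives

$$|\hat M_3-\mu(OG\cdot Q(Og\cdot Q_IOu))|\le C\sqrt\varepsilon\,|u|$$

simultaneously for all $G,n,g,u$. After enlarging $C$, this and (1) hold together with probability at least $1-p$.

By (6), $\|(Q_I-P_t)Ou\|\le B\sqrt\varepsilon\,|u|$. Also, $\mu(OG\cdot Q(Og\cdot Of))=M_1(G,g\star f)$. With (11), we conclude that

$$|\hat M_3-M_1(G,g\star f)|\le C\theta^J+C^J\sqrt\varepsilon.$$

Take $J$ to be a sufficiently small constant multiple of $\ln(1/\varepsilon)$. The right side is then at most $\zeta=C\varepsilon^c$, where we may assume $\zeta\ge\varepsilon$.

Since $\kappa<e^{-\lambda_0}$, Lemma 3 and (9) imply, by scaling, that every function $\rho$ of one node satisfies

$$\max_G|M_1(G,\rho)|\ge\tfrac12c_*\|\rho\|.$$

Among functions $\rho$ of node $n$ with $\|\rho\|\le1/\sigma$, minimize $\max_G|\hat M_1(G,\rho)-\hat M_3|$. The function $g\star f$ is allowed and has value at most $C\zeta$. The last display and (1) show that the minimizer is within $C\zeta$ of $g\star f$.

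**Step 3: the rows of $O_n$.** Regard a probability vector $o$ on $\mathcal X_n$ as a linear functional. Every row of $O_n$ satisfies

$$o(g\star f)=o(g)\,o(f)\qquad\text{for all cylinders }g,f\text{ on }\{n\}. \tag{12}$$

Conversely, suppose that $o$ satisfies (12) up to $C\zeta$. Put $v=oO_n^{-1}$, whose entries sum to $1$. Extend (12) bilinearly and take $g=f=O_n^{-1}\mathbf 1_{\{\alpha\}}$. This gives $|v_\alpha-v_\alpha^2|\le C\zeta$. Each entry of $v$ is therefore within $C\zeta$ of $0$ or $1$. For small $\zeta$, exactly one is near $1$, so $o$ is within $C\zeta$ of a row of $O_n$.

Search a grid of mesh $\zeta$ on the probability simplex. Retain the points that satisfy the estimated version of (12) up to a sufficiently large constant times $\zeta$. Every row has a retained point nearby, and every retained point is within $C\zeta$ of a row. By (A2), distinct rows are at $\ell^1$ distance at least $2\sigma$. The retained points thus form $q_n$ separated groups. One representative from each gives $\hat O_n$, which is within $C\zeta$ of $O_n$ up to a permutation of rows.

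Relabel the latent states accordingly. This leaves $\Lambda$ unchanged. For a single-node cylinder $\chi$, the function $\hat OA\hat O^{-1}\chi$ involves at most $k+1$ of the estimated matrices. It is therefore within $C\zeta$ of $L\chi$, which gives all the rates. Each step takes time polynomial in $N$ and $m$. ∎

### B.6 Lower bounds

We prove Theorem 3. Put $r=(a+b)/2$ and fix the initial state.

**(i)** We use a circulant construction of the kind introduced in [8]. Arrange the states of two binary nodes in the cycle $00,10,11,01$, and let $T$ be the cyclic shift. Define

$$L_\omega=(r+\omega)(T-1)+(r-\omega)(T^{-1}-1).$$

Every transition changes one node. For $\omega=0$ the nodes are independent. For $\omega=\pi/h$ each is a parent of the other, with strength $2\pi/h$, and all rates lie in $[a,b]$.

The matrix $T-T^{-1}$ commutes with $L_0$ and is diagonalizable with eigenvalues $0,0,\pm2i$. Hence $e^{tL_{\pi/h}}=e^{tL_0}$ for every $t\in h\mathbb Z$. Add $N-2$ independent nodes to both networks. All sampling times lie in $h\mathbb Z$, so the two data laws agree.

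**(ii)** In a reference network, each node is resampled uniformly at rate $2r$. For $j=2,\dots,N$, modify this network so that a resampling of node $1$ returns $x_j$ with probability $\frac12+\frac{\gamma}{4r}$. The rates of node $1$ are then $r\pm\gamma/2$, and the only edge is $j\to1$, of strength $\gamma$.

Consider one gap. Condition on its length, its initial state, the paths of the other nodes and the resampling times of node $1$. Given the initial state, these have the same law in both networks. The final value of node $1$ is either its initial value or the result of its last resampling. By convexity, the Kullback–Leibler divergence of this transition from the reference transition is at most

$$D_{KL}\big(\mathrm{Ber}(\tfrac12+\tfrac\gamma{4r})\,\big\|\,\mathrm{Ber}(\tfrac12)\big)\le\gamma^2/(a+b)^2.$$

By the chain rule, the divergence of the whole record is at most $m\gamma^2/(a+b)^2$. This also bounds the mutual information between the record and a uniformly chosen $j$. If the estimator succeeds with probability at least $1/2$, Fano's inequality gives

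$$\tfrac12\ln(N-1)\le m\gamma^2/(a+b)^2+\ln2,$$

which is the stated bound. ∎
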